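# Random Scheduling Beats Round Robin in Congested Small Cell Networks at High SIR Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the mean delay of Poisson small cell networks with $K\ge2$ user equipments (UEs) per cell, treating the interaction between queues exactly. The decoding threshold $\theta$ grows and the arrival rate decays as $e^{-\ell m}$, where $m$ is proportional to $\theta^{2/\alpha}$ and $\alpha$ is the path loss exponent. On large tori of area polynomial in $m$, we find the limit law of the delay exponent for a class of fair, uncoordinated schedulers and all but countably many $\ell$. The same law holds on the plane for small $\ell$ (heavy traffic) and for $\ell$ above the congestion threshold (light traffic). Among the queue-blind schedulers of the class, random scheduling (RS) has the best exponent and round robin (RR) the worst. Whenever RR is congested on the torus, and in heavy traffic on the plane, it leaves more UEs unstable than RS and gives the others exponentially larger delay. This reverses the ranking given by the usual decoupling approximation. We also show that on the plane, for every fixed threshold and every cell load between zero and one, a positive fraction of UEs has finite mean delay under RS and infinite mean delay under RR.

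## I. Introduction

A small access point (SAP) shares its channel among several UEs, and the two simplest ways to do so are RS and RR. For one queue with a given success probability, RR gives the smaller delay because its service is more regular. Two things make the comparison harder in a network: *i)* the success probability depends on which other queues are nonempty; *ii)* the scheduler decides which of those queues transmit together.

Previous analyses of Poisson cellular networks bound or approximate this coupling. Zhong, Quek and Ge [2] bound the delay by letting interferers send dummy packets or drop failed ones. Yang and Quek [3] decouple the queues and obtain a fixed-point equation; see [4] for a survey. Using that equation, Yang, Wang and Quek [1] assign the same service rate distribution to RS and RR. They conclude that RR is better at every load, especially in heavy traffic. Rigorous results are available in other settings, including regulated networks with full-buffer interferers [5], grids [6], and a single-cell uplink, where metastability occurs [7]. Zhong, Zhang and Haenggi [8] showed that randomized access reduces the local delay by decorrelating interference. Their idea is the closest to ours, but their model has no queues. To our knowledge, the delay distribution of the coupled model of [1] has not been determined in any regime where congestion affects a positive fraction of the UEs.

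In this work, we determine that distribution on the exponential scale as the threshold grows. The result covers almost all loads on tori of polynomial size, and heavy and light loads on the plane (Theorem 1). The scheduler enters through one explicit function. Comparing these functions shows that RS is best and RR is worst among the queue-blind schedulers we consider (Theorem 2). The claim that RR is better for every UE also fails at every fixed threshold (Theorem 3).

The reason is that RR always pairs a UE with the same UEs of other cells. Suppose a neighboring SAP has a fraction $a$ of its queues backlogged, and that its transmission multiplies the success probability by $1-c$. Under RS this neighbor adds $-\log(1-ac)$ to the negative logarithm of the success probability. Under RR it adds $-\log(1-c)$ for a fraction $a$ of the possible pairings and nothing for the rest, which is more on average. The difference accumulates over all neighbors, and it feeds back by creating more backlogged queues.

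## II. System Model

We use the downlink model of [1]. The SAPs form a homogeneous Poisson point process, with the unit of length chosen so that the density is $1/\pi$. The domain is the plane or a square torus. Each SAP has $K\ge2$ UEs, labeled $1,\dots,K$ and placed independently and uniformly in its Voronoi cell. For a UE $u$, let $x_u$ be its SAP and let $S_u=|u-x_u|^2$.

All SAPs use the same power, the path loss exponent is $\alpha>2$, and there is no noise. Rayleigh fading is independent across links and slots. Each UE has an infinite first-in first-out buffer with an arbitrary finite initial content. Its arrivals $A_u(t)$ are independent Bernoulli variables with mean $\xi\in(0,1)$, and a packet can be sent from the slot after its arrival. It leaves when it is sent with signal-to-interference ratio (SIR) above $\theta$.

A *scheduler* groups the slots into frames of fixed length $F$. Each SAP first draws a private seed from a finite set; the seeds are i.i.d. and independent of the positions. In every frame, the SAP draws one nonempty ordered list of labels for each slot. The joint law of these lists depends only on the seed, and the draws are otherwise independent across frames and SAPs and of everything else. The SAP serves the first listed UE that has a packet, and is silent if there is none.

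For a set $B$ of labels, let $a_y(t,B)$ be the probability, given the seed of SAP $y$, that its list in slot $t$ meets $B$. If $B$ is a set of UEs, we use the labels of those in cell $y$. We require two properties.

- **(A1) Fairness.** For every seed, each label heads the list with probability at least $1/K$ in some slot of the frame.
- **(A2) No special slot.** For each $j$, if $B$ is a uniform set of $j$ labels independent of the seed, the law of $a_y(t,B)$ does not depend on $t$.

A scheduler is *queue-blind* if all lists have length one. The first three examples below are queue-blind, and the first two are the protocols of [1].

*1) Random Scheduling:* Each slot goes to a uniform label, so $a_y(t,B)=|B|/K$.

*2) Round Robin:* $F=K$, and the $k$-th slot of each frame goes to label $k$.

*3) Shuffled Round Robin (SRR):* Each frame of $K$ slots follows a fresh uniform permutation, so $a_y(t,B)=|B|/K$.

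*4) Work-Conserving Scheduling (WC):* Each list is a uniform permutation of all labels. The SAP thus serves a uniformly chosen nonempty queue, and $a_y(t,B)=\mathbf 1\{B\neq\emptyset\}$.

## III. Analysis

### A. Preliminaries

*1) Service Rate:* We add an SAP at the origin and call its first UE, $o$, the typical UE. Under Rayleigh fading, each transmitting SAP $y\ne x_u$ multiplies the success probability of $u$ by $1-c_{uy}$, where
$$c_{uy}=\Big[1+\theta^{-1}\big(|y-u|^2/S_u\big)^{\alpha/2}\Big]^{-1}\le\frac{\theta}{1+\theta}.\tag{1}$$
Fix the positions and seeds. Suppose $u$ is served in slot $t$, and another SAP transmits exactly when its list meets a given set $B$ of UEs. Then $u$ succeeds with probability $e^{-I_u(t,B)}$, where
$$I_u(t,B)=-\sum_{y\neq x_u}\log\big(1-a_y(t,B)\,c_{uy}\big).\tag{2}$$

*2) Mean Delay:* We use the metric of [1], without assuming that the limit exists.

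**Definition 1.** *The mean delay $D_u$ is the long-run average number of slots between the arrival and the delivery of a packet of $u$. Upper bounds on $D_u$, including $D_u<\infty$, refer to the limit superior. Lower bounds, including $D_u=\infty$, refer to the limit inferior.*

We write $D=D_o$ and $S=S_o$, and call $u$ *unstable* if $D_u=\infty$.

*3) Scaling:* Put
$$\delta=2/\alpha,\qquad \gamma=\pi/\sin(\pi\delta),\qquad m=\gamma\theta^{\delta}.$$
In the *high-threshold limit*, $K$, $\alpha$ and the scheduler are fixed, while
$$\theta\to\infty,\qquad m^{-1}\log(1/\xi)\to\ell\in(0,\infty).\tag{3}$$
Smaller $\ell$ means heavier traffic. For a torus $\mathbb T$, we assume that its area satisfies $|\mathbb T|/m\to\infty$ and $|\mathbb T|\le m^{O(1)}$.

Let $S_1,\dots,S_K$ be the squared link distances in the typical cell of the plane. Let $B_s=\{k:S_k>s\}$, and let $a_s$ be the value of $a_y(t,B_s)$ for this cell. By exchangeability and (A2), the law of $a_s$ does not depend on $t$. Define
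$$G(s)=\mathbb E\big[1-(1-a_s)^{\delta}\big],\qquad h(s)=sG(s).\tag{4}$$
In particular,
$$G_{\rm RS}(s)=G_{\rm SRR}(s)=\mathbb E\Big[1-\Big(1-\tfrac{|B_s|}{K}\Big)^{\delta}\Big],$$
$$G_{\rm RR}(s)=\mathbb P(S_1>s),\qquad G_{\rm WC}(s)=\mathbb P(\max_kS_k>s).$$
The function $h$ is continuous and vanishes at $0$ and at infinity (Appendix C). With $\inf\emptyset=\infty$, put
$$s_-=\inf\{s:h(s)\ge\ell\},\qquad s_+=\inf\{s:h(s)>\ell\},\qquad \kappa=\ell/s_-.$$
Thus $\kappa=G(s_-)$, with $G(\infty)=0$. We call $\ell$ *regular* if $s_-=s_+$. The intervals $(s_-,s_+)$ for different $\ell$ are disjoint, so all but countably many $\ell$ are regular. Finally, let
$$\ell_c=\max_s h(s),\qquad \ell_0=\tfrac12\sup\{h(s):h\text{ is strictly increasing on }[0,s]\}.$$
We always have $\ell_0\ge1/(64K)$ (Appendix C). If $h$ increases strictly up to its maximum, then $\ell_0=\ell_c/2$.

### B. Delay Analysis

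We start with two lemmas that hold for fixed $\theta$, positions and seeds. They are quantitative versions of the dominant system argument [9] and of the sequential stability test [10].

For a set $J$ of UEs, let $C_u(t)$ indicate the following event: $u$ is listed in slot $t$, and its SIR would exceed $\theta$ if the interferers were the other SAPs whose lists meet $J$. Let $q_u$ be the average of $\mathbb E C_u(t)$ over a frame. Then $q_u\le\max_te^{-I_u(t,J)}$.

**Lemma 1.** *Let $J$ be finite, with $q_u<\xi$ for all $u\in J$. Then almost surely $D_u=\infty$ for $u\in J$, and $D_u\ge1/(2Fq_u)$ for every $u$. If all queues of $J$ start nonempty, then with probability at least $1-(F/\xi)\sum_{u\in J}q_u$ none of them ever empties.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *Let $U$ be a finite set of UEs. Suppose that every nonempty $N\subseteq U$ contains a UE $v$ with $\max_tI_v(t,N\cup U^c)\le L$, and that*
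$$z:=\frac{e^{-L}}{8KF|U|\xi}\ge2.$$
*Then for every $u\in U$ and integer $k\ge1$, almost surely*
$$D_u\le F+2kKF(1+\theta)^k\max_te^{I_u(t,U^c)}+\frac{k+2}{\xi z^{k+1}}.\tag{5}$$

*Proof:* See Appendix B. ∎

For suitable $J$ and $U$, these bounds agree on the exponential scale.

**Theorem 1.** *Consider the high-threshold limit for a scheduler satisfying (A1) and (A2). Assume that either*

- *the domain is a torus and $\ell$ is regular, or*
- *the domain is the plane, and $\ell<\ell_0$ or $\ell>\ell_c$.*

*Then for every $\eta>0$, with probability tending to one,*
$$\big|m^{-1}\log D-\kappa S\big|\le\eta\ \text{ if }S<s_-,\qquad D=\infty\ \text{ if }S>s_-.\tag{6}$$
*Consequently, for every $\tau>0$,*
$$\mathbb P(D\le e^{\tau m})\to\mathbb P\big(\kappa S_1\le\min\{\tau,\ell\}\big),\qquad \mathbb P(D=\infty)\to\mathbb P(S_1>s_-).\tag{7}$$

*Proof:* See Appendix D. ∎

On the torus, the network therefore becomes congested abruptly at the arrival rate $e^{-(\ell_c+o(1))m}$. The unstable fraction vanishes for $\ell>\ell_c$ and stays bounded away from zero for $\ell<\ell_c$.

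We next compare schedulers on the same SAP and UE positions.

**Theorem 2.** *Consider the high-threshold limit.*

*(a) Every queue-blind scheduler satisfying (A1) and (A2) has $G_{\rm RS}\le G\le G_{\rm RR}$. Among these schedulers, each of $\ell_c$, $\kappa$ and $\mathbb P(S_1>s_-)$ is therefore smallest for RS and largest for RR. Moreover, $G_{\rm RS}<G_{\rm RR}<G_{\rm WC}$ on $(0,\infty)$, and*
$$\ell_c^{\rm RS}=\ell_c^{\rm SRR}<\ell_c^{\rm RR}<\ell_c^{\rm WC}.\tag{8}$$

*(b) Let $\ell<\ell_c^{\rm RR}$ on the torus, or $\ell<\ell_0^{\rm RR}$ on the plane. Then there is $c>0$ such that*
$$\mathbb P\big(D^{\rm RR}\ge e^{cSm}D^{\rm RS}\big)\to1,\qquad \liminf\mathbb P\big(D^{\rm RR}=\infty,\ D^{\rm RS}<\infty\big)>0.\tag{9}$$
*The first event includes the case $D^{\rm RR}=\infty$. The same statement holds with (RR, WC) in place of (RS, RR).*

*(c) Let $\ell_c^{\rm RS}<\ell<\ell_c^{\rm RR}$ on the torus, or $\ell_c^{\rm RS}<\ell<\ell_c^{\rm RR}/2$ on the plane. Then*
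$$\mathbb P(D^{\rm RS}<\infty)\to1,\qquad\liminf\mathbb P(D^{\rm RR}=\infty)>0.$$
*The first interval is always nonempty. The second is nonempty if $K$ is large enough and $\alpha$ is large enough given $K$.*

*Proof:* See Appendix E. ∎

The last theorem involves no limit.

**Theorem 3.** *On the plane, for all $\theta>0$, $\alpha>2$, $K\ge2$ and $0<\xi<1/K$,*
$$\mathbb P\big(D^{\rm RR}=\infty,\ D^{\rm RS}<\infty\big)>0.$$

*Proof:* See Appendix F. ∎

**Remark 1.** Remark 1 of [1] compares RS and RR at a common service rate. The theorems show that this comparison does not carry over to the network, where the two service rates differ. Footnote 2 of [1] regards queue-blind scheduling as giving an upper bound on the delay. In the regime of Theorem 2(b), WC is worse still, because one unstable UE keeps its SAP transmitting in every slot.

**Remark 2.** Serving every UE once per frame is not what harms RR. SRR does the same and attains the exponent of RS. The loss comes from repeating the same order in every frame, with the same frame length in every cell.

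**Remark 3.** Definition 1 is a long-run average, and we do not bound the time that congestion takes to appear from empty buffers. A single burst produces it at once. If every queue starts with one packet, then Lemma 1 and (14) below show that, with probability tending to one, none of the unstable queues identified in Appendix D ever empties.

**Remark 4.** On the plane with $\ell_0\le\ell\le\ell_c$, we do not determine the limit law. We prove the upper bound in (6) there, and a positive unstable fraction when $\ell<\ell_c/2$.

## IV. Numerical Results

To illustrate the size of the effect, we evaluate (4) with the typical cell replaced by a disc of the mean cell area. The $S_k$ are then independent and uniform on $[0,1]$. This replacement is not used in any proof, and the values below are not simulations. We take $K=3$ and $\alpha=4$.

| Scheduler | $\ell_c$ | Unstable fraction, $\ell=0.2$ | $\kappa$, $\ell=0.15$ |
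|---|---|---|---|
| RS, SRR | 0.181 | 0 | 0.65 |
| RR | 0.250 | 0.72 | 0.82 |
| WC | 0.472 | 0.80 | 1.00 |

At $\theta=20$ dB we have $m=10\pi$. The ratio $e^{(\ell_c^{\rm RR}-\ell_c^{\rm RS})m}$ between the critical arrival rates of RS and RR is then about 9. This figure ignores subexponential factors, which the theorems do not control.

## V. Conclusion

We obtained the exact delay exponent of a small cell network with interacting queues in the high-threshold limit, for almost all loads on tori of polynomial size and for heavy and light loads on the plane. Among the fair, uncoordinated, queue-blind schedulers of Section II, RS has the best exponent and RR the worst. Reshuffling the RR order in every frame removes the loss and keeps one turn per UE per frame. The limit law on the plane at intermediate loads remains open.

## Appendix

### A. Proof of Lemma 1

Let $Q_u(t)$ be the backlog at the start of slot $t$, and let $Y_u=A_u-C_u$. The variables $A_u(t),C_u(t)$ are i.i.d. from frame to frame, and the $A$'s are independent of the $C$'s.

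While all queues of $J$ are nonempty, every SAP whose list meets $J$ transmits. A departure from any UE $u$ then requires $C_u(t)=1$. Suppose that all queues of $J$ are nonempty at time $t_0$ and that
$$\sum_{t=t_0}^nY_u(t)\ge0\quad\text{for all }n\ge t_0,\ u\in J.\tag{10}$$
By induction on $n$, $Q_u(n+1)\ge1+\sum_{t=t_0}^nY_u(t)$ for all $u\in J$. These queues never empty, and they grow linearly because $q_u<\xi$.

Let $E_j$ be the event that every $u\in J$ has an arrival in slot $jF$ and that (10) holds with $t_0=jF+1$. By the strong law, there is $n_0$ such that, with positive probability, the inequalities (10) with $t_0=1$ hold for all $n\ge n_0$. Setting the arrivals to $J$ in slots $0,\dots,n_0$ equal to one preserves these inequalities and ensures the earlier ones. This changes finitely many independent Bernoulli variables, so $\mathbb P(E_0)>0$. By ergodicity, some $E_j$ occurs almost surely.

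For $u\in J$, the total delay of the packets arriving by time $T$ is at least $\sum_{t\le T}(Q_u(t)-Q_u(0))$. This grows quadratically in $T$, so $D_u=\infty$.

For any $u$, a packet arriving in a slot $t\ge t_0$ waits at least $\nu(t)=\min\{n\ge1:C_u(t+n)=1\}$. This variable is independent of the arrivals. Since $\mathbb EC_u(t)\le Fq_u$,
$$\mathbb E\nu(t)\ge\sum_{n\ge0}(1-nFq_u)^+\ge\frac1{2Fq_u}.$$
The ergodic theorem gives the lower bound on $D_u$.

For the last claim, fix $u\in J$ and let $M(t)=\sup_{n\ge0}\big(-\sum_{i=t}^{t+n-1}Y_u(i)\big)$, which is finite. Then
$$M(t)=\big(M(t+1)-Y_u(t)\big)^+\le M(t+1)+C_u(t)-A_u(t)\mathbf 1\{M(t+1)>0\}.$$
The variables $M(0)$ and $M(F)$ have the same law and a bounded difference, so that difference has mean zero. Also, $A_u(t)$ is independent of $M(t+1)$. Summing over a frame and taking expectations gives $\xi\,\mathbb P(M(0)>0)\le Fq_u$. A union bound over $J$ bounds the probability that (10) fails for $t_0=0$. ∎

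### B. Proof of Lemma 2

Put $\mu=e^{-L}/K$ and $\beta=F|U|\xi=\mu/(8z)$. Condition on the past at the start of a frame. Let $N$ be the set of nonempty queues in $U$, and let $v\in N$.

With probability at least $1-\beta\ge1/2$, no packet arrives to $U$ during the frame. Let $t$ be the slot given by (A1) for $v$. Independently, with probability at least $K^{-1}e^{-I_v(t,N\cup U^c)}$, the UE $v$ heads its list in slot $t$ and has SIR above $\theta$ against all other SAPs whose lists meet $N\cup U^c$. If both events occur, $v$ has a departure in slot $t$ or earlier. Hence
$$\mathbb P(\text{no arrival to }U,\text{ a departure from }v\mid\text{past})\ge\frac{\min_te^{-I_v(t,N\cup U^c)}}{2K}.\tag{11}$$

*Total backlog.* Let $V_n$ be the total backlog of $U$ at the start of frame $n$. Call the frame *eligible* if it has no arrival to $U$, and either $V_n=0$ or it has a departure from $U$. By (11) and the hypothesis, its conditional probability of being eligible is at least $\mu/2$. Using extra coins, mark eligible frames so that the conditional probability of a mark is exactly $\mu/2$.

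Let $X_n=-1$ if frame $n$ is marked, and otherwise let $X_n$ be the number of arrivals to $U$ in it. The $X_n$ are i.i.d. with mean $\beta-\mu/2<0$, and $V_{n+1}\le(V_n+X_n)^+$. So $V_n\le W_n$, where $W_0=V_0$ and $W_{n+1}=(W_n+X_n)^+$. The chain $W$ is positive recurrent, and
$$\mathbb Ez^{X_n}\le e^{\beta(z-1)}-\frac\mu2\Big(1-\frac1z\Big)\le1+2\beta z-\frac\mu4=1.$$
Its stationary law is that of the maximum of the random walk with steps $X_n$. The maximal inequality for supermartingales (Kingman's bound [11]) gives $\mathbb P(W\ge j)\le z^{-j}$ in stationarity. Therefore
$$\mathbb E[W;\,W>k]\le(k+2)z^{-k-1}.$$

*One queue.* By (1), adding one UE to $B$ increases $I_u(t,B)$ by at most $\log(1+\theta)$. So by (11), a frame that starts with $Q_u>0$ and $V_n\le k$ has a departure from $u$ with conditional probability at least
$$\mu'=(2K)^{-1}(1+\theta)^{-k}\min_te^{-I_u(t,U^c)}.$$
In the long run, $u$ has at most $F\xi$ departures per frame. By the strong law for bounded martingale differences, such frames have upper frequency at most $F\xi/\mu'$.

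At the start of frame $n$,
$$Q_u\le k\,\mathbf 1\{Q_u>0,\ V_n\le k\}+W_n\mathbf 1\{W_n>k\},$$
and within the frame $Q_u$ rises only through arrivals. The upper time average of $Q_u$ is thus at most
$$kF\xi/\mu'+(k+2)z^{-k-1}+F\xi.$$
By positive recurrence, $W$ visits zero within $o(n)$ frames after frame $n$. So all packets that arrive by time $T$ leave by time $T+o(T)$, and their total delay is at most $\sum_{t\le T+o(T)}Q_u(t)$. Dividing by their number, $(\xi+o(1))T$, gives (5). ∎

### C. The Function $G$ and the Interference Sums

Let $r_2$ be the distance from the typical SAP to its second nearest neighbor. At most one bisector cuts the disc of radius $r_2/2$ about that SAP, so its cell has area at least $\pi r_2^2/8$. Since $r_2^2$ has the Gamma$(2,1)$ law, $S_1$ has a density bounded by $\mathbb E[8/r_2^2]=8$.

It follows that $G$ is $8K$-Lipschitz. It is also nonincreasing, with $G(0)=1$. Hence $h'(s)\ge1-16Ks$ almost everywhere and $h(1/(16K))\ge1/(32K)$, which gives $\ell_0\ge1/(64K)$. The circumradius of the typical cell has moments of all orders, so $h(s)\le Ks\,\mathbb P(S_1>s)\to0$ as $s\to\infty$.

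For $s>0$, $\sigma\ge0$ and $\Delta\subseteq\mathbb R^2$, define
$$H(s,\sigma;\Delta)=\frac1\pi\int_\Delta\mathbb E\Big[-\log\Big(1-\frac{a_\sigma}{1+(\gamma|w|^2/s)^{1/\delta}}\Big)\Big]dw.$$
It is nondecreasing in $s$ and nonincreasing in $\sigma$. We have
$$-\log\Big(1-\frac a{1+x}\Big)=\log\Big(1+\frac1x\Big)-\log\Big(1+\frac{1-a}x\Big),\qquad\int_0^\infty\log(1+bv^{-1/\delta})\,dv=\gamma b^\delta.$$
Substituting $v=\gamma|w|^2/s$ gives
$$H(s,\sigma;\mathbb R^2)=sG(\sigma).\tag{12}$$
Write $\omega(s,R)=H(s,0;\{|w|>R\})$, which tends to zero as $R\to\infty$.

Call a UE *central* if the domain is a torus or if $|x_u|\le m/2$.

**Lemma 3.** *Fix $R,\eta>0$ and a finite set $\Sigma\subset[0,\infty)$. With probability tending to one, there are at most $m^{O(1)}$ central UEs, and the following hold for all central $u$, all $t$, all $s,\sigma\in\Sigma$ with $s>0$, and all sets $B$ of UEs.*

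*(a) Let $\Delta\subseteq\{|w|\le2R\}$ be any disc. If $S_u\ge s$, and $B$ contains every $v$ with $S_v>\sigma$ and $x_v\in x_u+\sqrt m\,\Delta$, then*
$$I_u(t,B)\ge m\big(H(s,\sigma;\Delta)-\eta\big).$$

*(b) If $S_u\le s$, and $B$ contains no $v$ with $S_v\le\sigma$ and $|x_v-x_u|\le R\sqrt m$, then*
$$I_u(t,B)\le m\big(sG(\sigma)+\omega(s,R)+\eta\big).$$

*Proof:* *Step 1: counting SAPs.* The *type* of an SAP consists of its seed and its sets $B_\sigma$, $\sigma\in\Sigma$. There are finitely many types. Let $p_\chi$ be the probability of type $\chi$ for the typical cell of the plane.

Divide the torus, or the square $[-m,m]^2$ in the plane, into square *tiles* with side of order $m^{1/4}$. Divide the tiles into square *boxes* with side $d$ of order $m^{1/50}$. For now, omit the SAP at the origin. Call a box *good* if each box of the $7\times7$ block centered on it contains between $1$ and $d^2$ SAPs. By Poisson tail bounds, all boxes are good except with probability $m^{O(1)}e^{-c'd^2}$, for some $c'>0$.

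Let $x$ be an SAP in a good box. Any point at distance slightly more than $\sqrt2d$ from $x$ has a closer SAP in its own box. By convexity, the cell of $x$ lies within distance $\sqrt2d$ of $x$. Since $2\sqrt2<3$, this cell is determined by the block.

For each box, take the number of its SAPs of type $\chi$, multiplied by the indicator that the box is good. This variable is at most $d^2$. It depends only on the SAPs of the block and their private randomness, so it has the same law on the torus and on the plane. By the Campbell–Mecke formula and the Cauchy–Schwarz inequality, its mean is $p_\chi d^2/\pi+o(1)$.

The variables of a tile split into 49 classes, each consisting of at least $m^{2/5}$ independent variables for large $m$. Hoeffding's inequality and a union bound show that, with probability tending to one, for all tiles and types,
$$\#\{\text{SAPs of type }\chi\text{ in the tile}\}=(p_\chi+o(1))\,|\text{tile}|/\pi,\tag{13}$$
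with a uniform error. Adding the SAP at the origin changes $O(d^2)$ types, so (13) persists. The same locality shows that the law of $S$ on the torus converges in total variation to that of $S_1$.

*Step 2: summing the interference.* Define
$$c^{(s)}_{uy}=\big[1+\theta^{-1}\max\{1,|y-u|^2/s\}^{1/\delta}\big]^{-1}.$$
This is nondecreasing in $s$ and equals $c_{uy}$ at $s=S_u$. By monotonicity, it suffices to estimate sums of the terms $-\log(1-a_y(t,B_\sigma)c^{(s)}_{uy})$, where $B_\sigma$ refers to cell $y$. For (a) we sum over $y\in x_u+\sqrt m\,\Delta$. For (b) we sum over the disc of radius $R\sqrt m$ about $x_u$, and add the sum over its complement with $a_y$ replaced by one.

Each term is at most $\log(1+\theta)=O(\log m)$. So the tiles within distance $m^{1/3}$ of $x_u$ contribute $O(m^{2/3}\log m)=o(m)$.

On every other tile, replacing $|y-u|$ by the distance from $x_u$ to any point of the tile changes it by a factor $1+O(m^{-1/12})$. This amounts to changing $s$ by a factor $1+o(1)$. Put $w=(y-x_u)/\sqrt m$ and use (13). Up to $o(m)$, each sum then lies between $m$ times two integrals of the form $H$, with $s$ multiplied by $1\pm o(1)$ and the region shrunk or enlarged by one tile diameter. The integrands are dominated by an integrable function. The central patch and the strips along the boundary circles have area $o(1)$ in the variable $w$. All errors are therefore $o(m)$, uniformly in $u$ and $\Delta$.

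On the torus, the discs in question embed because $|\mathbb T|/m\to\infty$. The integral over the rest of the torus is at most the integral over the rest of the plane.

On the plane, the SAPs outside $[-m,m]^2$ contribute at most $\theta(9s)^{\alpha/2}\sum_{|y|>m}|y|^{-\alpha}$ for every central $u$. This has mean $O(m^{2-\alpha/2})=o(m)$, so Markov's inequality applies. Together with (12), these estimates prove (a) and (b). ∎

### D. Proof of Theorem 1

Call $b>0$ *attainable* in either of two cases:

- on the torus, if $h(b)>\ell$;
- on the plane, if there is $s_0\ge b$ with $h(s_0)>2\ell$ and $h>\ell$ on $[b,s_0]$.

**Proposition 1.** *Fix $\ell,b>0$ and a sufficiently small $\varepsilon>0$. On the torus and on the plane, the following hold with probability tending to one.*

*(U) If $b<s_-$, then $S\le b$ implies $D\le e^{m(SG(b)+4\varepsilon)}$.*

*(L) If $b$ is attainable, then $S>b$ implies $D=\infty$, and $S\le b$ implies $D\ge e^{m(SG(b)-4\varepsilon)}$.*

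*Proof:* We apply Lemma 3 with $\eta=\varepsilon$, taking for $\Sigma$ the grids chosen below.

*Part (U).* Take $\varepsilon$ such that $h\le\ell-5\varepsilon$ on $[0,b]$. Choose a grid $0=s_0<\dots<s_n=b$ of mesh at most $\varepsilon$, and $R$ with $\omega(b,R)\le\varepsilon$. Put
$$U_i=\{v:S_v\le s_i,\ |x_v|\le(n+1-i)R\sqrt m\},\qquad U=\bigcup_{i=0}^nU_i.$$
Almost surely $U_0$ is empty. Given a nonempty $N\subseteq U$, take the least $i$ such that $N$ meets $U_i$, and let $v\in N\cap U_i$. Every $v'$ with $S_{v'}\le s_{i-1}$ and $|x_{v'}-x_v|\le R\sqrt m$ lies in $U_{i-1}$, and hence outside $N\cup U^c$. Lemma 3(b) gives
$$I_v(t,N\cup U^c)\le m\big(s_iG(s_{i-1})+2\varepsilon\big)\le m\big(h(s_{i-1})+3\varepsilon\big)\le m(\ell-2\varepsilon).$$
Since $|U|\le m^{O(1)}$, Lemma 2 applies with $L=m(\ell-2\varepsilon)$ and $z\ge e^{\varepsilon m}$ for large $m$.

If $S\le b$, then $o\in U_n$. Round $S$ up to the grid and apply Lemma 3(b) with $\sigma=b$. This gives $I_o(t,U^c)\le m(SG(b)+3\varepsilon)$. Now fix an integer $k>\ell/\varepsilon$ in (5). The last term tends to zero and $(1+\theta)^k$ is polynomial in $m$, which proves (U).

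*Part (L).* We construct a finite set $J$ such that
$$I_v(t,J)\ge m(\ell+\varepsilon)\quad\text{for all }v\in J\text{ and all }t,\tag{14}$$
and such that $J$ contains every $v$ with $S_v>b$ and $|x_v|\le R\sqrt m$, where $\omega(b,R)\le\varepsilon$.

On the torus, take $\varepsilon$ with $h(b)\ge\ell+3\varepsilon$, and let $J=\{v:S_v>b\}$. Apply Lemma 3(a) with $s=\sigma=b$ and the centered disc of radius $R$. It gives $I_v(t,J)\ge m(h(b)-2\varepsilon)$, and (14) follows.

On the plane, take $\varepsilon$ such that $h(s_0)/2\ge\ell+3\varepsilon$ and $h\ge\ell+4\varepsilon$ on $[b,s_0]$. Choose a grid $s_0\ge s_1\ge\dots\ge s_n=b$ of mesh at most $\varepsilon$. Discs tangent to a fixed line at the origin increase to a half-plane as their radius grows. By (12) and rotation invariance, we can choose $R$ such that $\omega(s_0,R)\le\varepsilon$ and
$$H(s_0,s_0;\Delta)\ge h(s_0)/2-\varepsilon$$
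for every disc $\Delta$ of radius $R$ with the origin on its boundary. Put
$$J_i=\{v:S_v>s_i,\ |x_v|\le(n+2-i)R\sqrt m\},\qquad J=\bigcup_{i=0}^nJ_i.$$
If $v\in J_0$, the disc that defines $J_0$ contains a disc of radius $R\sqrt m$ with $x_v$ on its boundary. Lemma 3(a) gives $I_v(t,J)\ge m(h(s_0)/2-2\varepsilon)$. If $v\in J_i$ with $i\ge1$, the disc that defines $J_{i-1}$ contains the disc of radius $R\sqrt m$ about $x_v$. Hence
$$I_v(t,J)\ge m\big(s_iG(s_{i-1})-2\varepsilon\big)\ge m\big(h(s_{i-1})-3\varepsilon\big).$$
Both cases give (14).

By (14), $q_v\le e^{-m(\ell+\varepsilon)}<\xi$ for $v\in J$ and large $m$, so Lemma 1 applies. If $S>b$, then $o\in J$ and $D=\infty$. Otherwise, round $S$ down to a grid of mesh at most $\varepsilon$ in $[0,b]$. Lemma 3(a) with $\sigma=b$ gives $I_o(t,J)\ge m(SG(b)-3\varepsilon)$; this is trivial if $S$ rounds to zero. The bound $D\ge1/(2Fq_o)$ proves (L). ∎

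We now prove Theorem 1. Suppose first that $\ell>\ell_c$, so $s_-=\infty$ and $\kappa=0$. Let $b\to\infty$ and $\varepsilon\to0$ in (U). On $\{S\le b\}$ we have $SG(b)\le h(b)\to0$, and always $D\ge1$. This gives (6).

In the other cases of the theorem, $s_-=s_+<\infty$, and there are attainable points arbitrarily close to $s_+$. On the torus this follows from the definition of $s_+$, and on the plane from that of $\ell_0$. Let $b\uparrow s_-$ in (U), let $b\downarrow s_+$ through attainable points in (L), and let $\varepsilon\to0$. Since $G$ is continuous and $S_1$ has no atoms, (6) follows, and then (7). ∎

### E. Proof of Theorem 2

The typical cell contains any given disc about the origin with positive probability. Hence $\mathbb P(0<|B_s|<K)>0$ for every $s>0$, and $S_1$ falls in any given open subinterval of $(0,\infty)$ with positive probability.

*(a)* The function $g(a)=1-(1-a)^\delta$ is strictly convex on $[0,1]$, with $g(0)=0$ and $g(1)=1$. Given $|B_s|=j$, the set $B_s$ is uniform and independent of the seed. For lists of length one, $a_s$ then has conditional mean $j/K$. Jensen's inequality and $g(a)\le a$ give
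$$g(j/K)\le\mathbb E\big[g(a_s)\,\big|\,|B_s|=j\big]\le j/K.$$
Averaging over $j$ gives $G_{\rm RS}\le G\le G_{\rm RR}$. For $0<j<K$ we have $g(j/K)<j/K<1$, which gives the strict inequalities. The maxima defining $\ell_c$ are attained at positive points, so (8) follows. Finally, increasing $h$ can only decrease $s_-$, and so can only increase $\kappa=\ell/s_-$ and $\mathbb P(S_1>s_-)$.

*(b)* We have $s_+^{\rm RR}<\infty$, and $h_{\rm RS}<h_{\rm RR}\le\ell$ on $(0,s_+^{\rm RR}]$. By continuity, $s_+^{\rm RR}<s_-^{\rm RS}$. Choose $b<s_-^{\rm RS}$ that is attainable for RR, and put $2c=G_{\rm RR}(b)-G_{\rm RS}(b)>0$.

Apply (L) to RR and (U) to RS. With probability tending to one, either $D^{\rm RR}=\infty$ or $D^{\rm RR}\ge e^{m(2cS-8\varepsilon)}D^{\rm RS}$. Since $\mathbb P(cS_1<8\varepsilon)\to0$ as $\varepsilon\to0$, the first part of (9) follows.

For the second part, choose $b'\in(b,s_-^{\rm RS})$ and apply (U) with $b'$. On the event $b<S\le b'$, the delay is infinite under RR and finite under RS, except with vanishing probability. The argument used only the strict ordering of the functions $G$, so it also applies to (RR, WC).

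*(c)* For RS, apply Theorem 1 with $\ell>\ell_c^{\rm RS}$. For RR, a maximizer of $h_{\rm RR}$ is attainable, so (L) applies. The first interval is nonempty by (8).

For the second, convexity gives $g(a)\le2(1-K^{-\delta})a$ for $a\le1-1/K$. Separating the event $|B_s|=K$ and using Markov's inequality,
$$\ell_c^{\rm RS}\le\mathbb E\big[\min_{k\le K}S_k\big]+2(1-K^{-\delta})\,\ell_c^{\rm RR}.$$
The number $\ell_c^{\rm RR}$ depends on neither $K$ nor $\alpha$. The first term does not depend on $\alpha$, and tends to zero as $K\to\infty$ by dominated convergence. For fixed $K$, the second tends to zero as $\alpha\to\infty$. ∎

### F. Proof of Theorem 3

*The configuration.* Put $\rho=K\xi<1$. Fix $\rho'\in(\rho,1)$ and let $\bar a=(1+(K-1)\rho')/K<1$. Choose $n\ge3$ with $(1+\theta)^{-(n-1)}<\rho$.

Place $n$ SAPs at the vertices of a regular polygon of circumradius one, with one vertex at the origin. Place the first UE of each at distance $r<1$ from it, toward the center. For such a UE $u$, let $p(r,a)=\prod_y(1-ac_{uy})$, where $y$ ranges over the other vertices. As $r$ goes from $0$ to $1$, $p(r,1)$ moves continuously from $1$ to $(1+\theta)^{-(n-1)}$. Taking $r$ slightly above the last solution of $p(r,1)=\rho$, we obtain
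$$p(r,1)<\rho<p(r,\bar a).\tag{15}$$
Place the other UEs of these cells, called *near* UEs, so close to their SAPs that they succeed with probability above $\rho/\rho'$ even when all SAPs transmit.

These strict inequalities survive small displacements of the points. They also survive the addition of SAPs that always transmit, provided these lie outside a large disc and have a small sum $\sum|y|^{-\alpha}$. Such configurations have positive probability, and we fix one. The typical UE $o$ is the first UE of the SAP at the origin.

*Round robin.* Let $J$ consist of the $n$ first UEs. They are all scheduled in the same slot, so (15) gives $q_u<\rho/K=\xi$ for $u\in J$. By Lemma 1, $D^{\rm RR}=\infty$.

*Random scheduling.* For each near UE $v$, introduce an auxiliary queue $Q'_v$ with the same arrivals and initial content. It is served only when $v$ is drawn and its SIR against all other SAPs exceeds $\theta$. Then $Q_v\le Q'_v$. The queue $Q'_v$ is a birth-and-death chain with service probability above $\xi/\rho'$, so in stationarity it is nonempty with probability below $\rho'$.

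The auxiliary queues of different cells are independent. Together they form an irreducible Markov chain. For small $\varepsilon>0$, the function $\sum_ve^{\varepsilon Q'_v}$ has geometric drift outside a finite set. The excursions of the chain from the empty state are therefore i.i.d., and their length $T$ has an exponential moment.

Call a slot an *opportunity* if $o$ is drawn and its SIR exceeds $\theta$ against the following SAPs: all distant ones, and each other vertex that draws its first UE or a near UE with $Q'_v>0$. If $o$ has a packet at an opportunity, one is delivered. By independence across cells and (15), the stationary rate of opportunities exceeds $\rho/K=\xi$.

Let $X$ be the number of arrivals to $o$ minus the number of opportunities in an excursion. Then $|X|\le T$ and $\mathbb EX<0$. Over an excursion, the backlog of $o$ moves from $Q$ to at most $\max\{Q+X,T\}$, and never exceeds $Q+T$. This recursion has i.i.d. inputs with negative drift and exponential moments, so it is positive recurrent with finite stationary mean. Hence $Q_o(t)$ has a finite upper time average and is $o(t)$. Since opportunities occur at a positive rate, the packets that arrive by time $t$ leave by time $t+o(t)$. As in Appendix B, $D^{\rm RS}<\infty$. ∎
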